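# The Limits of Decidability for Modular Sequent Systems with Horn Axioms on Single Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the description logics that arise in the sequent framework of Lyon and Karge when each role relational axiom is an equality-free Horn clause about a single role. We construct one such clause that makes validity undecidable once $\mathcal{ALC}$ is extended with a nominal, with $\mathsf{Self}$, with a transitive subrole, or with qualified number restrictions and one role assertion. A second clause does the same for inverse roles. Without these extensions, we prove that validity is decidable for all such axioms, even with arbitrary TBoxes, arbitrary ABoxes, and the universal role.

## 1. Introduction

Description logics (DLs) are assembled from a base logic, usually $\mathcal{ALC}$, and a choice of further constructors and role axioms. Lyon and Karge [1] give sequent systems that are assembled in the same way. Each constructor has its own rules. In the style of [2], any universal clause about roles can be added as a *role relational axiom (RRA)* with a left and a right rule. They leave decision algorithms to future work. We ask how much of this modularity such algorithms can retain.

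Some limits are known. Universal conditions on one role can cause undecidability [3], and one cannot decide which of them do so [4]. Horn conditions that relate several roles can cause it as well [5, 6]. This leaves Horn clauses about a single role, such as transitivity, reflexivity, irreflexivity, and asymmetry. For these there is a general positive result. Confirming a conjecture from [7], Michaliszyn and Otop proved that local and global satisfiability in unimodal logic are decidable over every class of frames defined by a universal Horn sentence [8, 9]. One may therefore hope that such RRAs combine freely with the other components of the framework.

We show that they do not. One fixed equality-free Horn clause yields undecidability in combination with each of four standard extensions: nominals, $\mathsf{Self}$, qualified number restrictions, and a transitive subrole. For inverse roles, one complex role inclusion over one role name suffices. Decidability was already known to be sensitive to nominals, $\mathsf{Self}$, and fusion in other settings [10, 11, 12]. The point of our examples is that they lie within the single-role Horn class.

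We also prove a converse. The theorem of [8, 9] does not treat role assertions, which occur freely in sequents and can activate clauses that never apply in a tree. We show that validity in $\mathcal{ALC}$ with equality-free single-role Horn axioms is decidable for arbitrary sequents. To our knowledge, both directions are new. Together they classify all concept constructors of [1] except unqualified number restrictions.

Section 2 recalls the logics. Section 3 presents the axioms and the theorems, and Section 4 lists open questions. Full proofs are in the appendix.

## 2. Description Logics

### 2.1. Preliminaries and $\mathcal{ALC}$

Concepts are built from concept names $C$ and role names $r$ by the grammar
$$P ::= C \mid \bot \mid \top \mid \neg P \mid P\sqcup P \mid P\sqcap P \mid \exists r.P \mid \forall r.P .$$
Interpretations $\mathcal I=(\Delta^{\mathcal I},\cdot^{\mathcal I})$ are defined as usual [13]. The formulae are *general concept inclusions (GCIs)* $P\sqsubseteq Q$, *concept assertions* $a:P$, and *role assertions* $r(a,b)$, where $a$ and $b$ are individuals. We regard $r^{\mathcal I}$ as a directed graph.

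### 2.2. Extensions of $\mathcal{ALC}$

$\underline{\mathcal H}$ adds role inclusions $s\sqsubseteq r$, which state that $s^{\mathcal I}\subseteq r^{\mathcal I}$.

$\underline{\mathcal O}$ adds nominals $\{a\}$, interpreted as $\{a^{\mathcal I}\}$.

$\underline{\mathcal I}$ adds inverse roles $r^-$.

$\underline{\mathcal Q}$ adds the concepts $(\leqslant n\,r.P)$ and $(\geqslant n\,r.P)$, which count the $r$-successors in $P$.

$\underline{\mathsf{Self}}$ adds the concept $\exists r.\mathsf{Self}$, which holds at the elements with an $r$-loop.

$\underline{\text{Other extensions}}$ add the universal role $\mathsf U$, the assertions $a\approx b$ and $a\not\approx b$, or negated role assertions $\neg r(a,b)$.

## 3. Sequent Systems with Horn Axioms

A *sequent* $\Gamma\vdash\Delta$ consists of two finite multisets of formulae and RRAs, called its *antecedent* and *consequent*. A *countermodel* satisfies every member of $\Gamma$ and no member of $\Delta$. A sequent without a countermodel is *valid*.

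We state our results for validity, so they apply to derivability in any sound and complete calculus. We do not use the completeness theorem of [1]. (NB. As printed, the rule $(\sqsubseteq_l)$ of [1] requires the left side of a GCI to occur literally in the antecedent. It must be strengthened in order to derive $C\sqcap D\sqsubseteq E,\ a:C,\ a:D\vdash a:E$.)

### 3.1. Plain Horn Definitions

The meaning of an RRA is fixed by a *descriptive definition* [1]
$$\mathsf{Rel}(r_1,\dots,r_l)\leftrightarrow\forall\vec a\,(F_1\wedge\dots\wedge F_n\to G_1\vee\dots\vee G_k),$$
whose atoms are role assertions or equalities. We take the arguments $r_i$ to be role names.

**Definition 1 (Plain Horn).** A descriptive definition, and the RRA it defines, is *plain Horn* iff $l=1$, $k\le1$, and no equality occurs in it.

Our main example is the following plain Horn definition:
$$\mathsf{Mirror}(r)\leftrightarrow\forall\vec a\,\vec b\,\vec c\,\Big(\bigwedge_{i=0}^{8}r(a_i,a_{i+1})\wedge\bigwedge_{i\in\{0,1,6,7\}}\big(r(a_i,b_i)\wedge r(b_i,c_i)\wedge r(a_i,c_i)\big)\to r(a_0,a_9)\Big).$$
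Call an element $a$ *marked* iff $r(a,b)$, $r(b,c)$, and $r(a,c)$ hold for some $b,c$, not necessarily distinct. The axiom joins the two ends of every nine-step walk that is marked at positions 0, 1, 6, and 7.

For inverse roles we use words over $\{r,r^-\}$, read as compositions. The converse $w^-$ of a word $w$ is obtained by reversing it and exchanging $r$ with $r^-$. Put
$$z=rr^-r,\qquad w_1=r\,r\,z\,z\,r,\qquad w_2=r\,z\,r\,z\,r,\qquad w_3=r\,z\,z\,r\,r,$$
$$\alpha=r\,w_1\,w_2^-\,r^-,\qquad \gamma=w_1\,w_3^-\,r^-,\qquad \beta=r\,\gamma .$$
Let $\mathsf{Zig}(r)$ express the complex role inclusion $\alpha\beta\alpha\gamma^-\sqsubseteq r$. Writing each atom $r^-(a,b)$ as $r(b,a)$ gives a plain Horn definition.

Last, to test the exclusion of equality, we define
$$\mathsf{One}(s)\leftrightarrow\forall abcd\,\big(s(a,b)\wedge s(c,d)\to a\approx c\big).$$

### 3.2. Results for Extensions of $\mathcal{ALC}$

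**Theorem 1.** *Validity is undecidable in each of the following settings, where the listed axioms are the only role axioms used:*

1. *$\mathcal{ALCO}$ with one role name, one nominal, and $\mathsf{Mirror}(r)$;*
2. *$\mathcal{ALC}$ with $\mathsf{Self}$, one role name, and $\mathsf{Mirror}(r)$;*
3. *$\mathcal{ALCH}$ with two role names, $\mathsf{Mirror}(r)$, transitivity of $s$, and $s\sqsubseteq r$;*
4. *$\mathcal{ALC}$ with two role names, $\mathsf{Mirror}(r)$, and $\mathsf{One}(s)$;*
5. *$\mathcal{ALCQ}$ with one role name, for sequents of the form $\mathsf{Mirror}(r),\ r(a,a),\ a:P\vdash$;*
6. *$\mathcal{ALCI}$ with one role name and $\mathsf{Zig}(r)$.*

*Only case 5 uses a role assertion.*

*Proof.* Each setting simulates two roles $f,g$ with $f\circ g\circ f\sqsubseteq g$. Details are in Appendix A.1. ∎

The inclusion $f\circ g\circ f\sqsubseteq g$ copies a row of tiles in reverse order, an idea from non-regular dynamic logic [14]. Case 5 uses a spy point [15], and the words $w_i$ are the oriented paths of [16, 17].

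Forests have no marked elements, and so satisfy $\mathsf{Mirror}(r)$. By the tree model property, this axiom does not change subsumption with respect to $\mathcal{ALCQ}$-TBoxes, which is decidable [13]. In case 5, a single role assertion thus causes the undecidability.

**Theorem 2.** *Validity is decidable for sequents of $\mathcal{ALC}$ with $\mathsf U$, (in)equality assertions, and negated role assertions, provided that every RRA in the antecedent is plain Horn. There may be any number of role names, and the descriptive definitions may be part of the input.*

*Proof.* Validity is recursively enumerable by translation into first-order logic. We show that invalidity is witnessed by finitely many automatic structures, so it is recursively enumerable too. Details are in Appendix A.2. ∎

As in [7, 8, 9], we unravel a model, close it under the Horn clauses, and classify the resulting edges. With role assertions, different trees of the unravelling can behave differently and can be joined to each other. Unlike [8, 9], we obtain no complexity bounds. Their theorem also permits equality in the clauses; case 4 of Theorem 1 shows that this is impossible with two role names.

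**Corollary 1.** *Extend $\mathcal{ALC}$ with any selection of the features in Section 2.2. Validity is decidable for every finite set of plain Horn definitions iff the selection contains none of $\mathcal H$, $\mathcal O$, $\mathcal I$, $\mathcal Q$, and $\mathsf{Self}$.*

## 4. Conclusion and Future Work

Plain Horn axioms can be added to $\mathcal{ALC}$ at will without losing decidability. This guarantee fails for each of five standard extensions. For those, decision procedures in the framework of [1] must restrict the axioms further, or restrict where the constrained roles occur.

We leave open the case of unqualified number restrictions, the complexity of the problem in Theorem 2, and the least number of variables needed in Theorem 1.

## A. Proofs

### A.1. Proof of Theorem 1

An *instance* consists of an $\mathcal{ALC}$-concept $P$ over the role names $f,g$ and a conjunction $Q$ of concept names. A *solution* is an interpretation that satisfies $f\circ g\circ f\sqsubseteq g$ and $\top\sqsubseteq P$, and in which $Q$ is non-empty. The following lemma adapts [14].

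**Lemma 1.** *It is undecidable whether an instance has a solution.*

*Proof.* It is undecidable whether a finite set of Wang tiles can tile $\mathbb Z^2$ [18]. Given such a set, put $Q=\mathit{First}\sqcap\mathit{Last}\sqcap E$. Let $P$ be the conjunction of the concepts $\neg P_1\sqcup P_2$ for the following GCIs $P_1\sqsubseteq P_2$:

- $\top\sqsubseteq\forall g.\neg\mathit{Last}$ and $\neg\mathit{Last}\sqsubseteq\exists f.\top$;
- $\mathit{Last}\sqsubseteq\exists g.\mathit{First}$ and $\mathit{First}\sqsubseteq\forall g.\forall f.\mathit{Last}$;
- $E\sqsubseteq\forall f.E\sqcap\forall g.\neg E$ and $\neg E\sqsubseteq\forall f.\neg E\sqcap\forall g.E$;
- $\top\sqsubseteq\bigsqcup_t C_t$, where $t$ ranges over the tiles;
- $C_t\sqsubseteq\forall g.\neg C_{t'}$, whenever $t'$ may not lie above $t$;
- $E\sqcap C_t\sqsubseteq\forall f.\neg C_{t'}$ and $\neg E\sqcap C_{t'}\sqsubseteq\forall f.\neg C_t$, whenever $t'$ may not lie to the right of $t$.

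Place the pairs $(n,i)$ with $0\le i\le n$ consecutively in row $n$ of $\mathbb Z^2$. Even rows run from left to right, odd rows run from right to left, and $(n+1,0)$ lies above $(n,n)$. Then $(n+1,i)$ lies above $(n,n-i)$ for $i\le n$. The occupied region contains arbitrarily large squares.

A tiling gives a solution on these pairs. Take the $f$-edges from $(n,i)$ to $(n,i+1)$ and the $g$-edges from $(n,n-i)$ to $(n+1,i)$. Let $\mathit{First}$, $\mathit{Last}$, and $E$ mean $i=0$, $i=n$, and $n$ even, respectively.

Conversely, in any solution we find elements $p_{n,i}$ joined by these edges, with $p_{n,0}$ in $\mathit{First}$ and $p_{n,n}$ in $\mathit{Last}$. Choose $p_{0,0}$ in $Q$. Given row $n$, choose a $g$-successor $p_{n+1,0}$ of $p_{n,n}$ in $\mathit{First}$.

Suppose that $g(p_{n,n-i},p_{n+1,i})$ holds. Then $p_{n+1,i}$ is not in $\mathit{Last}$, so it has an $f$-successor $p_{n+1,i+1}$. If $i<n$, the role inclusion gives $g(p_{n,n-i-1},p_{n+1,i+1})$. If $i=n$, then $p_{n+1,n+1}$ is in $\mathit{Last}$, because $p_{n,0}$ is in $\mathit{First}$.

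The remaining GCIs give a tiling of the region, and hence of $\mathbb Z^2$ by compactness. ∎

**Cases 1–4.** We use the following concept $K$, where $O$ is a fresh concept name. The last row is for later use.

| Case | $K$ |
|---|---|
| 1 | $\exists r.(\{o\}\sqcap\exists r.\{o\})$ |
| 2 | $\exists r.\exists r.\mathsf{Self}$ |
| 3 | $\exists s.\exists s.\top$ |
| 4 | $\exists r.(\exists s.\top\sqcap\exists r.\exists s.\top)$ |
| 5 | $\exists r.(O\sqcap\exists r.O)$ |

In cases 1–4, the role axioms ensure that every element of $K$ is marked.

Take a fresh concept name $A$, and write $\forall$ as $\neg\exists\neg$. Let the translation $*$ fix concept names, commute with the Boolean operations, and satisfy
$$(\exists f.P_1)^*=\exists r.\big(K\sqcap\exists r.\exists r.\exists r.(A\sqcap P_1^*)\big),\qquad(\exists g.P_1)^*=\exists r.\exists r.(A\sqcap P_1^*).$$
Let $\mathcal R$ be the role axioms of the case. We claim that $(P,Q)$ has a solution iff
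$$\mathcal R,\quad A\sqsubseteq K\sqcap P^*,\quad a:A\sqcap Q\ \vdash$$
has a countermodel.

Given a countermodel, define $f$ and $g$ on the elements of $A$ by the walks used in the translation. An $fgf$-walk expands to an $r$-walk $x_0,\dots,x_{10}$ with $x_0,x_6$ in $A$ and $x_1,x_7$ in $K$. These four elements are marked, so $r(x_0,x_9)$ holds, and hence $g(x_0,x_{10})$. We have obtained a solution.

Given a solution, call its elements *points* and let $A$ be the set of points. Add a node $\omega$ and, for each point $p$, three nodes $e_p,p^1,p^2$. The $r$-edges are:

- $e_p\to p\to p^1\to p^2$ for each point $p$;
- $p^2\to e_q$ whenever $f(p,q)$, and $p\to e_q$ whenever $g(p,q)$;
- $p\to\omega$ and $p^1\to\omega$ for each point $p$, and $\omega\to\omega$.

Interpret $o$ as $\omega$ and $O$ as $\{\omega\}$. In case 3, let $s$ consist of the edges into $\omega$. In case 4, let $s=\{(\omega,\omega)\}$. Then $K$ holds exactly at the predecessors of $\omega$, and the walks in the translation define the original $f$ and $g$. It remains to verify $\mathsf{Mirror}(r)$.

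No edge joins two successors of a node $e_p$ or $p^2$. Thus the marked nodes are exactly the predecessors of $\omega$. Let $x_0,\dots,x_9$ match the body of the clause. If $x_9=\omega$, the head holds because $x_0$ is marked.

Otherwise the walk avoids $\omega$. Away from $\omega$, the only edges between marked nodes have the form $p\to p^1$. The walk is therefore
$$p,\ p^1,\ p^2,\ e_q,\ q,\ e_u,\ u,\ u^1,\ u^2,\ e_v$$
with $f(p,q)$, $g(q,u)$, and $f(u,v)$. Hence $g(p,v)$ holds, and $p\to e_v$ as required.

**Case 5.** Use the sequent
$$\mathsf{Mirror}(r),\quad r(a,a),\quad a:(\leqslant1\,r.O)\sqcap\exists r.(A\sqcap Q)\sqcap\forall r.\big(\neg A\sqcup(K\sqcap P^*)\big)\ \vdash .$$
In a countermodel, $a$ is marked. Mapping $a_0,\dots,a_7$ to $a$ shows that the set of successors of $a$ is closed under successors. Within this set, $O$ has at most one element, so every element of $K$ is marked. The argument above extracts a solution from this set.

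Conversely, extend the interpretation constructed above by a node $a$ with an edge to every node, including itself. A match of the body with $x_0=a$ satisfies the head. Any other match avoids $a$ and has already been checked.

**Case 6.** Let $\exists w$ abbreviate the nested restrictions along a word $w$. Translate $\exists f.P_1$ as $\exists\alpha.(A\sqcap P_1^*)$ and $\exists g.P_1$ as $\exists\beta.(A\sqcap P_1^*)$. Use the sequent
$$\mathsf{Zig}(r),\quad A\sqsubseteq\exists\gamma^-.\top\sqcap P^*,\quad a:A\sqcap Q\ \vdash .$$
In a countermodel, suppose that $\alpha\beta\alpha$ leads from $p$ to an element $q$ of $A$. Choose a $\gamma^-$-successor $e$ of $q$. The axiom gives $r(p,e)$, so $\beta=r\gamma$ leads from $p$ to $q$. Thus $\alpha$ and $\beta$ define a solution on $A$.

Conversely, take a solution, put its points on level 0, and let $A$ be the set of points. Regard each $w_i$ as an oriented path from level 1 to level 6 in which every edge rises one level.

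- For each $f$-edge $(p,q)$, add copies of $w_1$ and $w_2$ that share their last node. Add edges from $p$ and $q$ to their respective first nodes.
- For each point $q$, add copies of $w_1$ and $w_3$ that share their last node. Add an edge from $q$ to the first node of $w_3$. Call the first node of this copy of $w_1$ the node $e_q$.
- For each $g$-edge $(p,q)$, add the edge $p\to e_q$.

A $w_i$-walk from level 1 to level 6 has all its inner nodes on levels 2–5. It therefore crosses a single copy of some $w_j$. The word $w_i$ has three consecutive forward steps from level $i$ to level $i+3$. For $j\ne i$, the path $w_j$ has no such directed walk, since its edges between levels $i+1$ and $i+2$ form the zigzag $z$. Hence $j=i$.

The words $\alpha$, $\beta$, and $\gamma^-$ each begin by rising six levels, so their walks start at points. It follows that $\alpha$ defines $f$, that $\beta$ defines $g$, and that $\gamma^-$ leads from $q$ exactly to $e_q$. Thus $\mathsf{Zig}(r)$ holds, and we have a countermodel. ∎

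### A.2. Proof of Theorem 2

We write MSO for monadic second-order logic. Forests have finitely many roots, bounded branching, and finitely many labels. A forest is *regular* iff it has finitely many subtrees up to isomorphism. A structure is *automatic* iff, up to isomorphism, its domain is a regular language and its relations are recognised by synchronous finite automata. We use four standard facts.

- Well-quasi-orders are closed under finite products, and under forming finite words ordered by subword embedding [19].
- An MSO-definable relation on $(\mathbb N,<)$ is recognised by a finite automaton that reads a word on which the entries of the tuple are marked as positions [20].
- An MSO sentence that holds in some forest holds in a regular one [21].
- First-order model checking on automatic structures is decidable, given the automata. Graphs that are MSO-definable in regular forests are automatic [22].

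#### Reduction to one role

Fix a sequent $\Lambda$ as in the theorem. Let $\Phi_r$ be the set of clauses that its antecedent imposes on $r$. A *type* is a set of subconcepts of $\Lambda$. When elements carry types, we read a subconcept $P$ as the set of elements whose type contains $P$.

A *sketch* is a finite non-empty set $R$ of typed elements, together with an interpretation in $R$ of the individuals and role names of $\Lambda$. We require that, under the above reading, the semantic equations for the Boolean constructors and $\mathsf U$ hold, and $\Lambda$ is falsified.

An *$r$-completion* of a sketch is a typed graph such that:

- it contains $R$, with its types and $r$-edges, as an induced subgraph, and has no further types;
- it satisfies $\Phi_r$;
- it satisfies the semantic equations for the subconcepts $\exists r.P$ and $\forall r.P$.

These requirements form a first-order sentence with constants for $R$.

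**Lemma 2.** *$\Lambda$ is invalid iff some sketch has an $r$-completion for every role name $r$ of $\Lambda$.*

*Proof.* Given a countermodel, let $R$ contain the individuals, one element of each realised type, and a falsifying tuple for each RRA in the consequent. The countermodel itself supplies the completions.

The converse is the usual fusion argument (cf. [12]). Take countable completions. In each, replace every node by countably infinitely many copies, and join two copies iff their originals are joined. This preserves equality-free clauses, so we still have completions. There are now type-preserving bijections between them that fix $R$. Identify their domains, and interpret concept names by the types. By induction, each subconcept has its intended extension. Hence we have a countermodel. ∎

We will show that a sketch with an $r$-completion has an automatic one. By Lemma 2, invalidity can then be recognised by enumerating sketches and automata, which proves the theorem.

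#### Unravelling

Fix an $r$-completion $W$. We build a forest with set of roots $R$, and a map $\pi$ from it to $W$ that fixes $R$. For each $x\in W$, choose one successor of each type that occurs among the successors of $x$. A node $u$ receives two *twin* children for each chosen successor $y$ of $\pi(u)$, and $\pi$ maps both to $y$. Twins thus have isomorphic subtrees.

Let $B$ be the graph of the parent–child edges and the edges of the sketch. Let $M$ be its closure under the clauses of $\Phi_r$ that have a head. We write $u\to v$ for the edges of $M$, and *walks* are directed walks in $M$. The map $\pi$ is a homomorphism from $M$ to $W$. Therefore $M$ also satisfies the clauses without a head and, with types pulled back along $\pi$, is a completion.

Write $|u|$ for the depth of $u$, and $u_0,\dots,u_{|u|}$ for its branch from the root. Let $\mathrm{ht}(u)$ be the height of its subtree, and let $\mathrm{len}(u)$ be the supremum of the lengths of walks from $u$. Both lie in $\mathbb N\cup\{\infty\}$, and $\mathrm{len}(u)\ge\mathrm{ht}(u)$.

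**Lemma 3 (Transfer).** *Let $u\to v$. Let $x_0,\dots,x_{|u|}$ and $y_0,\dots,y_{|v|}$ be walks from $u_0$ and $v_0$, with $x_t=y_t$ whenever $u_t=v_t$. If $\mathrm{len}(x_t)\ge\mathrm{ht}(u_t)$ and $\mathrm{len}(y_t)\ge\mathrm{ht}(v_t)$ for all $t$, then $x_{|u|}\to y_{|v|}$. For some finite $H$ depending only on $u,v$, these inequalities may be replaced by $\mathrm{len}(x_{|u|}),\mathrm{len}(y_{|v|})\ge H$.*

*Proof.* The edge is derived within a finite ancestor-closed part $B_0$ of $B$ that contains $R$, $u$, and $v$. Fix the roots, and map $u_t$ to $x_t$ and $v_t$ to $y_t$. For each node $w$ mapped so far, choose a sufficiently long walk from its image. Map each remaining node whose nearest mapped ancestor is $w$ onto this walk, according to its distance from $w$. This is a homomorphism from $B_0$ to $M$, so it preserves derived edges. For the last claim, let $H$ be the depth of $B_0$. ∎

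From now on, $a$ and $b$ denote roots with infinite trees. Each such tree has an infinite branch. Let $S_{ab}$ be the set of pairs $(i,j)$ such that $x_i\to y_j$ for all infinite walks $x$ from $a$ and $y$ from $b$, where we require $x=y$ if $a=b$. By Lemma 3, an edge $u\to v$ from the tree of $a$ to the tree of $b$ gives $(|u|,|v|)\in S_{ab}$.

A pair $(i,j)\in S_{aa}$ is a *jump* iff its *gain* $j-i-1$ is positive, and a *back pair* iff $j\le i$. We record three consequences of the definition.

**(S1)** Let $\sigma$ be an infinite walk from 0 in the graph $(\mathbb N,S_{aa})$. If $x$ is an infinite walk from $a$, then so is $(x_{\sigma_t})_t$. Hence $(i,j)\in S_{aa}$ implies $(\sigma_i,\sigma_j)\in S_{aa}$. For $b\ne a$, the sets $S_{ab}$ and $S_{ba}$ are closed under applying $\sigma$ to the coordinate of $a$.

**(S2)** Let $a\ne b$ and $(i,j),(i',j')\in S_{ab}$ with $i<i'$. Then $y'_{i'+j-i-1}\to y_{j'}$ for all infinite walks $y,y'$ from $b$. Indeed, for an infinite walk $x$ from $a$, the sequence $x_0,\dots,x_i,y'_j,y'_{j+1},\dots$ is again a walk from $a$.

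**(S3)** Let $(i_0,j_0)\in S_{aa}$ be a jump of gain $p$, and let $(i,j)\in S_{aa}$ with $i,j\ge j_0$. There is an $H\ge1$ such that, for all $t\ge0$, we have $x_{i+tp}\to x_{j+tp}$ on every walk $x$ from $a$ with at least $H$ nodes from position $\max(i,j)+tp$ on. To see this, obtain $H$ from Lemma 3 for both pairs. Shorten the walk $t$ times by the jump, and then apply $(i,j)$.

Call $(a,b)$ *far* iff $\min(i,j,|i-j|)$ is unbounded on $S_{ab}$. Call $a$ *far* iff $(a,a)$ is far. For $a\ne b$, call $(a,b)$ *linked* iff $\min(i,j)$ is unbounded on $S_{ab}$.

#### Far roots

**Lemma 4.** *If $a$ is far, then $S_{aa}$ contains jumps with arbitrarily large first coordinate.*

*Proof.* The claim is immediate unless there are back pairs $(i',j')$ with both $j'$ and $i'-j'$ arbitrarily large, so assume that there are. Fix a back pair $(i,j)$. Then $C=\{j,\dots,i\}$ is a cycle of length $L=i-j+1$ in $(\mathbb N,S_{aa})$. We may assume that all our pairs $(i',j')$ have $j'\equiv\rho\pmod L$ for a fixed $\rho$.

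Every $t\in\mathbb N$ has a walk to $C$. Indeed, the walk $\sigma$ that ascends from 0 with one turn around $C$ satisfies $\sigma_m=m-L$ for $m>i$. Apply it repeatedly, by (S1), to a pair with $j'>i$ and $i'-j'\ge t$. This gives an edge into $C$ from a number that is at least $t$.

Now let $N>i$. Choose $t>N+L$ with $t\equiv\rho\pmod L$, and a walk from $t$ to $C$, say of length $\lambda$. Choose $(i',j')$ with $j'\ge t$ and $i'-j'\ge\lambda+N$. Define a new walk $\sigma$ from 0 in three stages:

- ascend with enough turns around $C$ that $\sigma_{j'}=t$;
- return to $C$ in $\lambda$ steps;
- make further turns and then ascend forever, with the number of turns chosen so that $N\le\sigma_{i'}<N+L$.

By (S1), $(\sigma_{i'},t)$ belongs to $S_{aa}$, and it is a jump. ∎

**Lemma 5.** *If $a$ is far, then the edges within its tree are MSO-definable in that tree. The edges within a fixed infinite branch are MSO-definable in $(\mathbb N,<)$.*

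*Proof.* By Lemma 4, we may apply (S3) to a jump of gain $p$ and a later jump $(e,j)$ of gain $p'$. Put $q=pp'$. A *block* is an interval of positions $e+tq+1,\dots,e+(t+1)q$ with $t\ge0$. Applying the shifted second jump $p$ times shows that a block can be deleted from any walk from $a$, provided that at least $H$ nodes follow it.

Split the branches of two nodes $u,v$ into three *segments*: their common part and the two remainders. A block is *free* iff it lies in one segment and is followed by at least $H$ nodes of that segment. Each segment consists of a prefix, a sequence of free blocks, and a suffix. If it has no free block, we regard all of it as the prefix. Prefixes and suffixes have bounded length.

The *code* of $(u,v)$ records the heights of the nodes in these parts. Compare prefixes, suffixes, and single blocks componentwise, requiring equal lengths. Compare sequences of blocks by subword embedding. This is a well-quasi-order on codes.

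Suppose that $u\to v$ and that the code of $(u',v')$ lies above that of $(u,v)$. Delete the unmatched blocks from the branches of $u'$ and $v'$. The resulting walks satisfy the hypotheses of Lemma 3, so $u'\to v'$.

Hence a pair is an edge iff its code lies above one of finitely many fixed codes. This is expressible in MSO, since residues of depths, fixed lower bounds on heights, and infinite height are. On an infinite branch all heights are $\infty$, so the condition refers only to positions. ∎

A *rectangle* is a relation of the form $X\times Y$.

**Lemma 6.** *Let $(a,b)$ be linked.*

1. *The tree of $b$ has edges whose ends are arbitrarily deep and arbitrarily far apart in the forest.*
2. *If one of $a$, $b$, and $(a,b)$ is far, then $b$ is far, $S_{bb}$ contains a back pair, and the edges from the tree of $a$ to the tree of $b$ form a finite union of rectangles.*

*Proof.* For the first claim, apply (S2) to infinite branches through two twin children of $b$.

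For the second, suppose first that $a$ is far. It then has a jump, and (S1) shows that $(a,b)$ is far. If $(a,b)$ is far, then so is $b$, by (S2) with $(i,j)$ fixed. Thus $b$ is far in every case. Let $(i_0,j_0)\in S_{bb}$ be a jump of gain $p$.

Take $(i,j),(i',j')\in S_{ab}$ with $i<i'$ and $j,j'\ge j_0$. By (S1), we may increase $j$ by multiples of $p$ until $m=i'+j-i-1$ is at least $j'$. By (S2), $(m,j')$ is a back pair of $S_{bb}$. Let $L=m-j'+1$.

By (S3), this back pair recurs with period $p$ along all branches, except within a bounded distance of their ends. So there is an $H$ such that every node of height at least $H$ in the tree of $b$ reaches a cycle, and therefore has $\mathrm{len}=\infty$.

Call two sufficiently deep nodes $v,v'$ of this tree equivalent iff $|v|\equiv|v'|\pmod{pL}$ and the last $H$ nodes of their branches have the same respective values of $\min(\mathrm{ht},H)$. Using the jump or the back pair repeatedly, we can turn the branch of $v'$ into a walk of length $|v|$ without changing its last $H$ nodes. All its other nodes have $\mathrm{len}=\infty$. By Lemma 3, $u\to v$ implies $u\to v'$ for every $u$ in the tree of $a$. There are finitely many equivalence classes and finitely many shallower nodes, which proves the claim. ∎

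#### The remaining roots

**Lemma 7.** *A root $b$ that is not far has one of the following properties.*

- *It is **local**: for some $c$, every edge between nodes of its tree of depth at least $c$ joins nodes at forest distance at most $c$.*
- *It is **merging**: there are $\ell\le e$ and $p,H\ge1$ such that $u\to v$ whenever $u,v$ have a common ancestor of depth $\ell$ in its tree, $|u|\in e+p\mathbb N$, $|v|=|u|+1$, and $\mathrm{ht}(u),\mathrm{ht}(v)\ge H$.*

*Proof.* Let $J\subseteq B$ consist of the roots, the finite trees, and one infinite branch of each infinite tree. Mapping each infinite tree onto its chosen branch by depth retracts $B$ onto $J$. So the closure of $J$ is the restriction of $M$ to $J$.

For $\ell\le m$, obtain $J(\ell,m)$ by attaching a fresh fork at $b$. The fork consists of paths $x_0,\dots,x_m$ and $y_0,\dots,y_m$ from $b$ that share exactly the positions up to $\ell$. Folding it onto the branch of $b$ retracts $J(\ell,m)$ onto $J$. Put
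$$Z=\{(\ell,i,j,m):\ \ell\le i,j\le m\text{, and the closure of }J(\ell,m)\text{ contains }(x_i,y_j)\}.$$

We claim that $Z$ is MSO-definable in $(\mathbb N,<)$. Represent each node by its depth and one of finitely many tracks. By the retraction, there is a bound, independent of $\ell$ and $m$, for which every edge of the closure is of one of three kinds.

- One end has bounded depth, or the depths of the ends differ by a bounded amount. Finitely many subsets of $\mathbb N$ encode all these edges.
- The edge lies within the branch of a far root. These edges do not depend on the fork, and Lemma 5 defines them.
- The edge belongs to a far pair $(a,a')$ with $a\ne a'$. By Lemmas 4 and 6, $a'\ne b$, and the branch of $a'$ carries a jump and a back pair. Rerouting this branch along either of them, and fixing all other nodes, is a homomorphism into the closure. Beyond a fixed depth, the presence of the edge therefore depends only on its source and on the depth of its target modulo a fixed number. Again, finitely many subsets of $\mathbb N$ encode these edges.

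Thus one MSO formula defines the closure of every $J(\ell,m)$, for suitable values of its set parameters. A pair belongs to the closure iff it belongs to every relation so defined that contains the edges of $J(\ell,m)$ and is closed under the clauses. This is an MSO definition of $Z$.

Suppose that $b$ is not local. As $b$ is not far, its tree then has edges $u\to v$ for which $i=|u|$ and $j=|v|$ both exceed the depth $\ell$ of the last common ancestor by arbitrarily much. For large $m$, the finite part of $B$ that derives such an edge maps homomorphically to $J(\ell,m)$, with $u\mapsto x_i$ and $v\mapsto y_j$. So $(\ell,i,j,m)\in Z$.

Pump an automaton for $Z$ between $\ell$ and $\min(i,j)$. This gives $p\ge1$ with $(\ell,i+tp,j+tp,m+tp)\in Z$ for all $t\ge0$. Mapping the fork into $M$, and fixing $J$, we obtain:

$(*)$ If walks $x,y$ from $b$ have length at least $m+tp$ and agree up to position $\ell$, then $x_{i+tp}\to y_{j+tp}$.

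In particular, $(i,j)\in S_{bb}$. Put $\delta=j-i-1$. Rerouting an infinite walk $y$ along this pair $k$ times gives a walk $x$ that agrees with $y$ up to position $\ell$ and has $x_h=y_{h+k\delta}$ for all large $h$. By $(*)$, we have $(i+tp+k\delta,\ j+tp)\in S_{bb}$ for every $k$ and all large $t$. Since $b$ is not far, $\delta=0$. Now $(*)$ shows that $b$ is merging, with $e=i$ and $H=m-i$. ∎

From here on, "merging" refers to roots that are neither far nor local.

#### An automatic completion

**Lemma 8.** *The sketch has an automatic $r$-completion.*

*Proof.* **Step 1: thinning the merging trees.** Consider a merging tree with parameters $\ell,e,p,H$. Classify its nodes of height at least $H$ and depth in $e+1+p\mathbb N$ by depth, type, and ancestor at depth $\ell$. Fix a representative of each class.

Keep the root. Whenever $u$ is kept, keep its children, except that a classified child is replaced by its representative. By Lemma 7, this representative is a successor of $u$. Every sufficiently deep kept node lies at most $p+H$ levels below a representative. Hence boundedly many nodes are kept on each level.

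Let $M'$ be the subgraph of $M$ induced by the kept nodes and all other trees. It is still a completion. By Lemmas 6 and 7, we can choose $c\ge1$, larger than the depths of the finite trees, such that every edge with both ends of depth at least $c$ is of one of three kinds:

1. it ends in a far tree;
2. it joins two nodes of a local tree at forest distance at most $c$;
3. it leads from a local or merging tree to a merging tree, and changes depth by at most $c$.

Let $V$ consist of the nodes of $M'$ of depth at least $c$ in local and merging trees. Let $U$ be the rest. By Lemma 6, the edges between $U$ and $V$ form a finite union of rectangles. Colour each node by its type and by its sets of successors and predecessors on the other side. There are finitely many colours, and they determine the edges between the two sides.

**Step 2: making $V$ periodic.** Let $n\ge2$ bound the number of variables in a clause, and put $k=(n+1)c$. Let $X$ be the merging part of $V$, and number its nodes on each level. For a depth $i\ge c$ we define three objects.

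- The *band* at depth $i$ is the coloured graph on the nodes of $X$ of depths $i,\dots,i+k$, each tagged with its number and relative depth.
- The *piece* of a local node $u$ of depth $i$ consists of this band and the subtree of $u$ down to depth $i+k$, with all colours, edges, and the parent relation.
- The *window* at depth $i$ consists of the isomorphism type of the band and the set of isomorphism types of the pieces at that depth.

There are finitely many windows. Choose depths $s$ and $t>s+k$ with the same window, such that every window at depth at least $s$ occurs at infinitely many depths.

Build $V^*$ by starting from $V$, cut off after depth $t+k$, and repeating the following two operations forever.

- Append a fresh copy of the part of $X$ between depths $s$ and $t+k$. Identify its first band with the last band built so far.
- For each local node $u$ at the depth where this band begins, choose a node $u'\in V$ of depth $s$ with an isomorphic piece. Append a fresh copy of the subtree of $u'$, cut off after depth $t+k$, and identify the two pieces. The copy brings along its edges, including those to the new copy of $X$.

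Let the choices depend only on isomorphism types. Then the local part of $V^*$ is a regular forest, and its merging part is ultimately periodic. Code each node by a word whose length is its depth. Colours and edges are then recognised by synchronous automata, so $V^*$ is automatic.

The identified parts are isomorphic. Consequently $V^*$ agrees with $V$ down to depth $t+k$, and its edges are of kinds 2 and 3. Moreover, every band or piece of $V^*$ at a depth $i\ge s$ is isomorphic to one of $V$ at the depth in $[s,t)$ that is congruent to $i$ modulo $t-s$.

*Claim.* Every coloured subgraph induced by at most $n$ nodes of $V^*$ is isomorphic to an induced subgraph of $V$.

Sort the nodes by depth, and split them into clusters at each gap larger than $c$. There are no edges between clusters. A cluster that starts at a depth below $s+c$ already lies in $V$, and we leave it in place.

Any other cluster starts at a depth $i+c$ with $i\ge s$. It lies within the band and the pieces at depth $i$. By the choice of $s$, isomorphic copies of these occur together at arbitrarily large depths of $V$. At a large enough depth, each of these pieces occurs for at least $n$ distinct nodes, because exchanging twin subtrees below depth $c$ in a local tree is a colour-preserving automorphism that fixes $X$.

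Map the band of the cluster to the band at such a depth, and map its pieces to pieces of distinct nodes. Local nodes of the cluster that lie in distinct pieces are at forest distance greater than $c$, both before and after the map. So there are no edges between them in either place. Choosing well-separated depths for the different clusters proves the claim.

Join $V^*$ to $U$ according to the colours. By the claim, the result satisfies every universal sentence with at most $n$ variables that holds in $M'$. This covers $\Phi_r$ and the compatibility of types along edges. The successors required by a node of $V^*$ exist within its band or piece. Those required by a node of $U$ exist in $U$ or at depth $c$. The graph on $R\subseteq U$ is unchanged. We therefore have a completion.

**Step 3: making $U$ regular.** The set $U$ consists of the far trees and finitely many further nodes. By Lemmas 5 and 6, its coloured graph is MSO-definable in a forest, once labels record the colours and the sides of the finitely many rectangles.

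Its first-order theory of quantifier rank $n$, with constants for $R$, is expressed by a single MSO sentence about this forest. By Rabin's theorem, some regular forest defines a graph $U^*$ with the same theory. This graph is automatic.

Colours determine the edges between the two sides. Playing the Ehrenfeucht–Fraïssé game on each side separately shows that replacing $U$ by $U^*$ preserves all sentences of rank $n$. Hence $U^*$, joined to $V^*$, is an automatic completion. ∎

Lemmas 2 and 8 show that invalidity is recursively enumerable. Since validity is recursively enumerable as well, Theorem 2 follows. ∎
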